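# Stochastic Quasi-Variational Inequalities Without Monotonicity Or Contraction: A Dimension-Free Sample Complexity And Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known $\mathcal O(1/\epsilon^2)$ sample bounds for stochastic quasi-variational inequalities (SQVIs) require a monotone operator and a constraint set that moves slowly. We ask whether these conditions are needed when computation is unrestricted. If the noise is a Gaussian field with known covariance, they are not. For any convex class of bounded Lipschitz operators whose problems have solutions, $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$ samples give residual $\epsilon$, in every dimension and for every constraint map. For bounded Lipschitz noise of unknown distribution in dimension $n$, $\mathcal O(\epsilon^{-2}\log^2 n)$ samples suffice once $\epsilon$ is small. If only the variance is bounded, every method needs $\Omega(n/\epsilon^2)$ samples. This lower bound holds for $\mu$-strongly monotone, $L$-Lipschitz operators as soon as the constraint set moves at a rate above $\mu/L$, and that threshold is sharp.

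## 1 INTRODUCTION

Quasi-variational inequalities describe equilibria in which the options of each agent depend on the decisions of the others. Let $X\subset\mathbb R^n$ be compact, and let $K(x)\subseteq X$ be nonempty, closed and convex for each $x\in X$. The SQVI problem asks for $x\in K(x)$ with

$$\langle F(x),y-x\rangle\ge0\qquad\forall y\in K(x),\tag{1}$$

where $F(x)=\mathbb E[G(x,\xi)]$ must be learned from samples. A constant map $K$ gives a stochastic variational inequality (SVI).

Rate results for (1) rest on the condition

$$\|\mathbf P_{K(x)}[u]-\mathbf P_{K(y)}[u]\|\le\gamma\|x-y\|\qquad\forall x,y\in X,\ u\in\mathbb R^n,\tag{2}$$

where $\mathbf P$ denotes projection. For a $\mu$-strongly monotone, $L$-Lipschitz operator, Nesterov and Scrimali [14] solve the deterministic problem at a linear rate when $\gamma<\mu/L$. This range is sharp for uniqueness [18]. Alizadeh, Otero and Jalilzadeh [1] gave the first stochastic rate: $\mathcal O(1/\epsilon^2)$ samples suffice when $\gamma+\sqrt{1-\mu^2/L^2}<1$. The sequel [2] replaces strong monotonicity by quadratic growth and keeps the restriction on $\gamma$.

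For monotone Lipschitz SVIs, Ji, Lan and Zhu [11] reach residual $\epsilon$ with about $\epsilon^{-2}\log^3(1/\epsilon)$ samples. Dimension-dependent bounds for nonsmooth monotone problems appear in [3]. Without monotonicity or similar structure, the standard approach is sample average approximation (SAA) [9]. Its analysis by uniform convergence costs a factor $n$.

### 1.1 Applications and Existing Gaps

**Blood Donation Problem.** In the application of [1], organizations choose service levels under uncertain costs and must together meet the demand for blood. Suppose two of them share a constraint $\langle a_1,x_1\rangle+\langle a_2,x_2\rangle\ge d$ that is, at some point, the only binding one. Moving $x_2$ by $t$ along $a_2$ shifts the half-space of the first organization by $t\|a_2\|/\|a_1\|$. Exchanging the roles gives the reciprocal ratio. Hence (2) forces $\gamma\ge1$. Jointly convex shared constraints can be handled through an SVI, but individual quotas in general cannot.

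**Gaps.** Two questions remain.

(i) Outside the monotone, slowly moving regime, equilibria are hard to compute. Do they also require more data?

(ii) The analysis in [1] assumes bounded variance, while its experiments use Gaussian noise. Does the type of noise matter?

To separate data from computation we use the global oracle of [7]. One *sample* is a whole scenario operator $G(\cdot,\xi)$, which may be evaluated anywhere. The map $K$ is known, and computation is not counted.

### 1.2 Contributions

Let $\nu^2$ bound the variance of $G(x,\xi)$ and let $B$ bound $\|F(x)\|$. We obtain the following sample complexities for residual $\epsilon$.

| Noise | Number of samples | Result |
|---|---|---|
| Gaussian field, known covariance | $\mathcal O\big(\nu^2\epsilon^{-2}\log^2(B/\epsilon)\big)$ | Theorem 2 |
| Unknown law, bounded by $\Lambda$, $\Lambda$-Lipschitz | $\mathcal O\big(\nu^2\epsilon^{-2}\log^2(2n\Lambda/\nu)\big)$ for small $\epsilon$ | Theorem 3 |
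| Unknown law, bounded variance | $\Omega(n\nu^2\epsilon^{-2})$ for every $\gamma>\mu/L$ | Theorem 4 |

The upper bounds use neither monotonicity nor (2). Thus, under Gaussian noise, finding an equilibrium takes only a squared logarithm more data than estimating $F$ at a single point. The lower bound is tight up to a logarithm. To our knowledge, Theorem 2 is the first dimension-free sample bound for general equilibrium problems, even for constant $K$.

The upper bounds are statistical, and we claim no efficient algorithm. Even without noise, general fixed point problems require exponentially many evaluations [10].

Our method uses the optimality condition for mixture likelihoods [12] and its second-order form, known from rate-distortion theory [15]. The view of selection bias as a stability problem comes from adaptive data analysis [5, 6]. The new step is to fit a mixture to *successive differences* of batch means, which makes the bound on the selection bias shrink geometrically from batch to batch. The lower bound combines path-following maps in the style of [10, 16] with random masking as in [4].

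Section 2 contains the proofs, Section 3 gives examples, and Section 4 lists what remains open.

### 1.3 Assumptions

**Notations.** The Euclidean norm is $\|\cdot\|$ and the identity matrix is $\mathbf I$. The noise is $Z(x,\xi)\triangleq G(x,\xi)-F(x)$. Define

$$r(x,u)\triangleq L\,\big\|x-\mathbf P_{K(x)}[x-u/L]\big\|,\qquad \operatorname{res}(x)\triangleq r(x,F(x)).$$

The residual vanishes exactly at solutions of (1), and $r(x,\cdot)$ is 1-Lipschitz. Under (2), $\operatorname{res}(x)$ is at most $(3+\gamma)L$ times the distance from $x$ to the solution set. Our lower bound therefore also applies to the distance criterion of [1].

**Assumption 1.** $F$ belongs to a known convex class $\mathcal F$ of $L$-Lipschitz maps $X\to\mathbb R^n$ bounded in norm by $B$. Problem (1) has a solution for every member of $\mathcal F$.

If $X$ is convex and $K$ is continuous, solvability follows from Brouwer's theorem. In that case $\mathcal F$ may consist of all $L$-Lipschitz maps bounded by $B$.

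**Assumption 2.** The samples are independent and identically distributed, with $\mathbb E Z(x,\xi)=0$ and $\mathbb E\|Z(x,\xi)\|^2\le\nu^2$ for all $x\in X$.

**Assumption 3.** $Z$ is a Gaussian field on $X$ with a known covariance function.

The correlations across $X$ are arbitrary. Assumption 3 is used only in Theorem 2.

## 2 COMPLEXITY ANALYSIS

We need the following consequence of the Fan–Glicksberg fixed point theorem.

**Lemma 1** [8]. Suppose the strategy sets of a two-player game are nonempty compact convex subsets of locally convex Hausdorff spaces. If each payoff is jointly continuous and concave in the player's own strategy, then a Nash equilibrium exists.

We first treat a finite selection problem. Let $X_0$ be a finite set. For $u=(u_z)_{z\in X_0}\in(\mathbb R^n)^{X_0}$, put $\|u\|_\infty=\max_z\|u_z\|$. The following objects are given:

- a nonempty compact convex set $\Theta\subset\{\|\theta\|_\infty\le B\}$;
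- closed sets $C_z\subseteq\Theta$, $z\in X_0$, that cover $\Theta$;
- a matrix $\Sigma\succ0$ whose diagonal blocks satisfy $\operatorname{tr}\Sigma_{zz}\le\tau^2$.

We observe $Y_j=\theta+W_j$ for $j=1,\dots,J$, where $\theta\in\Theta$ is unknown and the $W_j$ are independent $N(0,\Sigma)$ vectors. The goal is to choose $z$ and $\vartheta\in C_z$ with $\vartheta_z$ close to $\theta_z$. In the application, $C_z$ consists of the operators for which $z$ is nearly a solution.

Set $\beta=1/10$ and $R_j=2^{2-j}B$. Define

$$\mathcal V=\{v=(v_1,\dots,v_J):\|v_j\|_\infty\le R_j\ \ \forall j\},\qquad S(v)=\sum_{j=1}^Jv_j.$$

Let $\mathcal A$ be the set of triples $(v,\vartheta,z)$ such that $v\in\mathcal V$, $\vartheta$ is a $\|\cdot\|_\infty$-nearest point of $\Theta$ to $S(v)$, and $\vartheta\in C_z$. This set is compact, and every $v\in\mathcal V$ occurs in some triple.

Write $\langle u,u'\rangle_\Sigma=u^T\Sigma^{-1}u'$, with norm $\|\cdot\|_\Sigma$. Let $\Delta_1=Y_1$ and $\Delta_j=Y_j-Y_{j-1}$ for $j\ge2$. For a probability measure $w$ on $\mathcal A$, put

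$$k_v(Y)=\exp\Big(-\frac\beta2\sum_{j=1}^J\|\Delta_j-v_j\|_\Sigma^2\Big),\qquad f_w(Y)=\int k_v(Y)\,dw,\qquad q_v(Y)=\frac{k_v(Y)}{f_w(Y)}.$$

> **Algorithm 1: Selection from batch differences**
>
> **Input:** $Y_1,\dots,Y_J$, and a probability measure $w$ on $\mathcal A$ fixed before they are observed.
>
> (1) Form the differences $\Delta_1,\dots,\Delta_J$.
>
> (2) Draw $(v,\vartheta,z)$ from the measure with density $q_v(Y)$ with respect to $w$.
>
> **Output:** $(z,\vartheta)$.

Choosing $z$ from the data biases the noise at $z$. Here $v_1$ fits the first batch, $v_2$ corrects the bias this creates, $v_3$ corrects the bias created by $v_2$, and so on. The proof shows that each correction fits in half the range of the previous one. The last batch is therefore almost unbiased.

**Theorem 1.** There is a measure $w$, depending only on the given objects and $J$, such that for every $\theta\in\Theta$ the output of Algorithm 1 satisfies $\vartheta\in C_z$ and

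$$\big(\mathbb E_\theta\|\vartheta_z-\theta_z\|^2\big)^{1/2}\le\big(1+\sqrt{10J}\big)\tau+2^{1-J}B.\tag{3}$$

The bound depends on neither $n$ nor $|X_0|$.

*Proof.* Let $\bar v(Y)=\int v\,q_v(Y)\,dw\in\mathcal V$, and set $v_{J+1}=\bar v_{J+1}=0$. Differentiation gives

$$\Sigma\nabla_{Y_j}\log q_v(Y)=\beta\big[(v_j-\bar v_j(Y))-(v_{j+1}-\bar v_{j+1}(Y))\big].\tag{4}$$

So $q_v$ and $1/q_v$ grow at most exponentially in $Y$. This justifies the differentiations under the expectation and the Gaussian integrations by parts below.

**Step 1: choice of $w$.** Let $\mathcal R(\theta,w)=\mathbb E_\theta\|\vartheta_z-\theta_z\|^2$. Consider a game in which one player chooses $w$ and the other chooses a probability measure $\pi$ on $\Theta$. Their respective payoffs are

$$\int\mathbb E_\theta[\log f_w(Y)]\,d\pi(\theta)\qquad\text{and}\qquad\int\mathcal R(\theta,w)\,d\pi(\theta).$$

In the weak topology both strategy sets are compact. Both integrands are continuous in $(\theta,w)$ by dominated convergence, so the payoffs are jointly continuous. The first is concave in $w$ and the second is linear in $\pi$.

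Let $(w,\pi)$ be an equilibrium from Lemma 1. Since $\pi$ is a best response,

$$\max_{\theta\in\Theta}\mathcal R(\theta,w)=\int\mathcal R(\theta,w)\,d\pi(\theta).\tag{5}$$

From now on, $\mathbb E$ is taken over $\theta\sim\pi$ and independent $W_1,\dots,W_J$.

**Step 2: optimality of $w$.** Put $D(v)=\mathbb E[q_v(Y)]$. If $w$ is moved toward a point mass at $(v,\vartheta,z)$, the derivative of the first payoff is $D(v)-1$. Hence $D\le1$ on $\mathcal V$. Also $\int D\,dw=1$, so $D(v)=1$ for $w$-almost every triple.

Fix such a triple. Then $\mathbb E_v[\,\cdot\,]\triangleq\mathbb E[\,\cdot\;q_v(Y)]$ is the expectation under a probability measure, namely the law conditioned on drawing this triple. Whenever $v+tu\in\mathcal V$,

$$\mathbb E_v\exp\Big(\beta t\sum_j\langle u_j,\Delta_j-v_j\rangle_\Sigma-\frac{\beta t^2}2\sum_j\|u_j\|_\Sigma^2\Big)=D(v+tu)\le1.\tag{6}$$

**Step 3: $v$ is an interior point of $\mathcal V$.** Gaussian integration by parts gives $\mathbb E_vW_j=\mathbb E_v[\Sigma\nabla_{Y_j}\log q_v]$. By (4),

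$$\|\mathbb E_vW_j\|_\infty\le2\beta(R_j+R_{j+1})=0.3R_j,\qquad\|\mathbb E_vW_J\|_\infty\le\rho\triangleq2\beta R_J.\tag{7}$$

Let $\bar\Delta_j=\mathbb E_v\Delta_j$. Since $\Delta_1=\theta+W_1$, we have $\|\bar\Delta_1\|_\infty\le B+0.3R_1=0.8R_1$. For $j\ge2$, the difference $\Delta_j=W_j-W_{j-1}$ does not contain $\theta$, so

$$\|\bar\Delta_j\|_\infty\le0.3(R_j+R_{j-1})=0.9R_j.$$

Thus $\bar\Delta$ lies in the interior of $\mathcal V$. Take $u=\bar\Delta-v$ in (6) and differentiate at $t=0^+$. This gives $\sum_j\|\bar\Delta_j-v_j\|_\Sigma^2\le0$. Hence $v=\bar\Delta$, and $v$ is interior.

Summing over $j$ yields $S(v)=\mathbb E_vY_J=\mathbb E_v\theta+\mathbb E_vW_J$. By convexity $\mathbb E_v\theta\in\Theta$. The choice of $\vartheta$ and (7) now give

$$\|\vartheta-S(v)\|_\infty\le\rho.\tag{8}$$

**Step 4: $Y_J$ is close to $S(v)$.** Since $v$ is interior, (6) holds for every $u$ and all small $|t|$. Its second derivative at $t=0$ is therefore nonpositive:

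$$\mathbb E_v\Big(\sum_j\langle u_j,\Delta_j-v_j\rangle_\Sigma\Big)^2\le\frac1\beta\sum_j\|u_j\|_\Sigma^2.$$

Choose $u_j=\Sigma e$ for all $j$. The sum on the left telescopes, so $\mathbb E_v\big(e^T(Y_J-S(v))\big)^2\le10J\,e^T\Sigma e$. Summing over the coordinate vectors $e$ of block $z$, we obtain

$$\mathbb E_v\|Y_{J,z}-S(v)_z\|^2\le10J\tau^2.\tag{9}$$

**Step 5: $Y_J$ is close to $\theta$.** Let $a^2=\mathbb E_v\|W_{J,z}\|^2$. Integration by parts and (4) give

$$a^2=\operatorname{tr}\Sigma_{zz}+\beta\,\mathbb E_v\big\langle W_{J,z},(v_J-\bar v_J(Y))_z\big\rangle\le\tau^2+\rho a.$$

Hence $a\le\tau+\rho$. Combining this with (8) and (9),

$$\big(\mathbb E_v\|\vartheta_z-\theta_z\|^2\big)^{1/2}\le\big(1+\sqrt{10J}\big)\tau+2\rho,\qquad 2\rho\le2^{1-J}B.$$

The right side of (5) equals $\int\mathbb E_v\|\vartheta_z-\theta_z\|^2\,dw$, so (3) follows. ∎

**Theorem 2.** Suppose Assumptions 1–3 hold. Let $0<\epsilon\le B$ and $J=\lceil\log_2(8B/\epsilon)\rceil$. There is a method that uses

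$$N=J\,\big\lceil112\,J\nu^2/\epsilon^2\big\rceil$$

samples and returns $\hat x\in K(\hat x)$ with $\mathbb E[\operatorname{res}(\hat x)^2]\le\epsilon^2$ for every $F\in\mathcal F$.

*Proof.* By the Arzelà–Ascoli theorem, $\mathcal F$ contains a finite $\epsilon/4$-net in the uniform norm. Let $X_0$ consist of one solution of (1) for each member of the net. Let $\Theta$ be the closure of the set of restrictions to $X_0$ of members of $\mathcal F$. It is compact and convex. Since $r(z,\cdot)$ is 1-Lipschitz, the closed sets

$$C_z=\{\theta\in\Theta:r(z,\theta_z)\le\epsilon/4\}$$

cover $\Theta$.

Split the samples into $J$ batches of size $b=\lceil112J\nu^2/\epsilon^2\rceil$. Let $Y_j$ be the mean of batch $j$ restricted to $X_0$, plus an independent $N(0,\frac{\nu^2}{nb}\mathbf I)$ vector. Then $Y_j\sim N(F|_{X_0},\Sigma)$ for a known $\Sigma\succ0$ with $\operatorname{tr}\Sigma_{zz}\le\tau^2\triangleq2\nu^2/b$.

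Run Algorithm 1 and return $\hat x=z$. Every point of $X_0$ satisfies $z\in K(z)$, and

$$\operatorname{res}(z)\le\epsilon/4+\|\vartheta_z-F(z)\|.$$

Because $J\ge3$, we have $(1+\sqrt{10J})^2\le14J$. So the right side of (3) is at most $\epsilon/2+\epsilon/4$. ∎

**Remark 1 (Optimality).** For $F(x)=x-\theta$ and $K\equiv X=[-1,1]$, with $|\theta|\le1$, the residual is $|x-\theta|$. Estimating a Gaussian mean takes $\Omega(\nu^2/\epsilon^2)$ samples. Theorem 2 is thus optimal up to the factor $J^2$.

**Remark 2 (Other problems).** The proof uses only that $r(z,\cdot)$ is 1-Lipschitz and vanishes at solutions. It therefore also covers the stronger residual given by the distance from $-F(x)$ to the normal cone of $K(x)$ at $x$. Constant maps $K$ give Brouwer fixed points, first-order Nash equilibria, and stationary points of nonconvex and min-max problems on compact convex sets.

### 2.1 Noise of Unknown Distribution

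When $\epsilon$ is small, neither Gaussian noise nor knowledge of the covariance is needed.

**Theorem 3.** Suppose Assumptions 1 and 2 hold and $X$ lies in the unit ball. Suppose that $Z(\cdot,\xi)$ is almost surely $\Lambda$-Lipschitz and bounded in norm by $\Lambda$, where $\Lambda\ge\nu$. There are a universal constant $C$ and a number $\epsilon_0(n,\nu,\Lambda)>0$ with the following property. For $\epsilon\le\epsilon_0$, a method that does not know the law of $Z$ attains $\operatorname{res}(\hat x)\le\epsilon$ with probability at least $2/3$ from

$$N\le C\,\frac{\nu^2}{\epsilon^2}\log^2\frac{2n\Lambda}\nu$$

samples.

*Proof.* Let $b$ be the batch size, let $\tau=\nu/\sqrt b$, and let $\bar Z$ be the mean noise of a batch. By Hoeffding's inequality, the process $\sqrt b\,\langle e,\bar Z(x)\rangle$, indexed by $x\in X$ and $\|e\|\le1$, has sub-Gaussian increments for the metric $\Lambda(\|x-x'\|+\|e-e'\|)$. Dudley's entropy bound [17, Corollary 2.2.8] therefore gives $h=h(n,\nu,\Lambda)\in(0,1)$ such that, for all $b$,

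$$\mathbb E\sup_x\|\bar Z(x)\|=\mathcal O\big(\Lambda\sqrt{n/b}\big),\qquad\mathbb E\operatorname{osc}(\bar Z)\le\tau.$$

Here $\operatorname{osc}(f)=\sup_{\|x-y\|\le h}\|f(x)-f(y)\|$. Fix an $h$-net $X_0\subseteq X$ with at most $(3/h)^n$ points. Partition $X$ into cells $X_z\ni z$ lying within distance $h$ of $z$. These choices do not depend on $b$.

**Pilot batch.** Let $\Sigma_0$ be the covariance of $Z|_{X_0}$. From one batch compute the mean operator $Y_0$ and the sample covariance on $X_0$. Project the latter onto the set of positive semidefinite matrices with block traces at most $\nu^2$, and call the result $\hat\Sigma_0$.

Round $Y_0$ to a fixed finite net of uniform mesh $\tau$. Round $\hat\Sigma_0$ to a fixed finite $1/b$-net of that set of matrices. The pilot then has finitely many outcomes, so all later choices are measurable. We have $\mathbb E\|\hat\Sigma_0-\Sigma_0\|\to0$ as $b\to\infty$, at a rate depending only on $n,\nu,\Lambda$.

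Put $B'=C'\Lambda\sqrt{n/b}$ for a large universal constant $C'$. By Markov's inequality, with probability at least $0.9$ the operator $F$ lies in the convex class

$$\mathcal F'=\Big\{f\in\mathcal F:\ \sup_x\|f(x)-Y_0(x)\|\le B',\ \ \operatorname{osc}(f-Y_0)\le22\tau\Big\}.$$

If $\mathcal F'$ is empty, return any point.

**Selection.** Let $\Theta$ be the closure of $\{(f-Y_0)|_{X_0}:f\in\mathcal F'\}$, and let

$$C_z=\Big\{\theta\in\Theta:\inf_{x\in X_z}r\big(x,Y_0(x)+\theta_z\big)\le22\tau\Big\}.$$

These sets are closed. They cover $\Theta$ because each $f\in\mathcal F'$ has a solution in some cell.

Take $J=\lceil\log_2(B'/\tau)\rceil=\mathcal O(\log(2n\Lambda/\nu))$ fresh batches. Let $Y_j$ be the $j$th batch mean minus $Y_0$, restricted to $X_0$, plus an independent $N(0,\frac{\nu^2}{nb}\mathbf I)$ vector. Run Algorithm 1 with the bound $B'$ and with $\Sigma=(\hat\Sigma_0+\frac{\nu^2}n\mathbf I)/b$, whose block traces are at most $2\tau^2$. Return $\hat x\in X_z$ with $r(\hat x,Y_0(\hat x)+\vartheta_z)\le23\tau$.

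If $F\in\mathcal F'$ and $\theta=(F-Y_0)|_{X_0}$, then

$$\operatorname{res}(\hat x)\le45\tau+\|\vartheta_z-\theta_z\|.$$

If the $Y_j$ were exactly $N(\theta,\Sigma)$, Theorem 1 would make this $\mathcal O(\sqrt J\tau)$ with probability at least $0.9$.

**Gaussian approximation.** Condition on the pilot, and let $g\sim N(0,\frac{\nu^2}n\mathbf I)$. For a Borel set $A$, the function $y\mapsto\mathbb P(y+g\in A)$ has second and third derivatives bounded independently of $A$. Replace the $b$ noise vectors of a batch, one at a time, by $N(0,\hat\Sigma_0)$ vectors and apply Taylor's formula. This bounds the total variation distance between the law of $Y_j$ and $N(\theta,\Sigma)$ by

$$C(n,\nu,\Lambda)\big(b^{-1/2}+\|\hat\Sigma_0-\Sigma_0\|\big).$$

For $b\ge b_0(n,\nu,\Lambda)$, the sum of these $J$ distances has expectation at most $0.1$.

Hence $\operatorname{res}(\hat x)=\mathcal O(\nu\sqrt{J/b})$ with probability at least $0.7$, with a universal implied constant. Take $b$ to be a large enough multiple of $J\nu^2/\epsilon^2$, which exceeds $b_0$ for small $\epsilon$. The method uses $(J+1)b$ samples. ∎

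### 2.2 A Lower Bound Beyond the Threshold $\mu/L$

We now show that Assumption 3 cannot be dropped from Theorem 2.

**Theorem 4.** Let $0<\mu<L$ and $\gamma>\mu/L$. There is $c_0=c_0(\mu,L,\gamma)>0$ such that, for every large even $n$, there are a convex compact set $X$ in the unit ball of $\mathbb R^n$ and a map $K$ satisfying (2) with the following property.

Let $\mathcal F$ consist of all $\mu$-strongly monotone, $L$-Lipschitz operators on $X$ bounded by $3L$, and let $\epsilon\le c_0\min\{1,\nu\}$. Suppose a method uses $N$ samples and attains $\operatorname{res}(\hat x)\le\epsilon$ with probability at least $1/2$ for every $F\in\mathcal F$.

**(i)** If it does so for all noise satisfying Assumption 2, then $N\ge c_0\,n\nu^2/\epsilon^2$.

**(ii)** If it does so for all centered noise that is $\nu$-Lipschitz and bounded by $\nu$, then $N\ge c_0\,n\nu/\epsilon$.

The solutions will lie at the end of an exponentially long path. Each sample shows a random subset of its links, and a link that is never shown looks like the end.

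Let $n=2m$. Random sign vectors and Hoeffding's inequality give $\ell$ unit vectors $u_a\in\mathbb R^m$ with $|\langle u_a,u_{a'}\rangle|\le1/20$ for $a\ne a'$, for any $\ell\le e^{m/1600}$. Put $h=1/40$. Define three continuous functions, each linear between the stated ranges:

- $\phi=0$ on $(-\infty,1/5]$ and $\phi=1$ on $[2/5,\infty)$;
- $\kappa=2$ on $[0,h]$ and $\kappa=-2$ on $[2h,\infty)$;
- $\chi=1$ on $[0,2h]$ and $\chi=0$ on $[3h,\infty)$.

For $\zeta\in\mathbb R^m$ define the weights

$$\lambda_a(\zeta)=\frac{\phi(\langle u_a,\zeta\rangle)}{\max\{1,\sum_{a'}\phi(\langle u_{a'},\zeta\rangle)\}}.$$

Given an ordering $a_1,\dots,a_\ell$ of the indices, let $\Gamma$ be the piecewise linear path with $\Gamma(0)=0$ and $\Gamma(i)=u_{a_i}$, constant outside $[0,\ell]$. Its edges are $e_i=\Gamma([i,i+1])$ for $0\le i<\ell$. Let $d(\zeta)$ be the distance to the path, and set

$$t(\zeta)=\sum_ii\,\lambda_{a_i}(\zeta),\qquad T(\zeta)=\chi(d(\zeta))\,\Gamma\big(t(\zeta)+\kappa(d(\zeta))\big).$$

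**Lemma 2.** We have $\|T\|\le1$, and the following statements hold.

(a) $T$ and each $\lambda_aT$ are Lipschitz with a universal constant. At a point where $T\ne0$, at most two weights are nonzero.

(b) If $\|\zeta-T(\zeta)\|<h$, then $\zeta$ is within $h$ of the last edge.

(c) For $i\ge2$, the map $\lambda_{a_i}T$ is determined by the list of points $\Gamma(i-3),\dots,\Gamma(i+3)$. The maps $\lambda_{a_1}T$ and $(1-\sum_a\lambda_a)T$ are determined by $a_1,\dots,a_4$.

*Proof.* Suppose $\zeta$ is within $3h$ of $e_i$. If $u_a$ is not an endpoint of $e_i$, then $\langle u_a,\zeta\rangle\le1/20+3h<1/5$, so $\lambda_a(\zeta)=0$. If $i\ge1$, some endpoint has $\langle u_a,\zeta\rangle\ge1/2-1/40-3h=2/5$, so the two endpoint weights sum to one. In all cases, including $i=0$,

$$t(\zeta)=i+\lambda_{a_{i+1}}(\zeta)\in[i,i+1].\tag{10}$$

(a) The claim about the weights was just shown. By (10), $T$ and $\lambda_aT$ are locally Lipschitz on $\{d<3h\}$ with a universal constant. They are continuous everywhere and vanish outside this set, so they are globally Lipschitz.

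(b) Let $e_i$ be an edge nearest to $\zeta$. We exclude three cases.

- Suppose $h\le d\le2h$, or $d\ge3h$, or $2h<d<3h$ with $i=0$. Then $T(\zeta)$ lies on the path, so $\|\zeta-T(\zeta)\|\ge d\ge h$.
- Suppose $2h<d<3h$ and $i\ge1$. Then $T(\zeta)$ is $\chi(d)$ times a point of $\Gamma([i-2,i-1])$. Some endpoint $u_a$ of $e_i$ has $\langle u_a,\zeta\rangle\ge2/5$ and $\langle u_a,T(\zeta)\rangle\le1/20$.
- Suppose $d<h$ and $i\le\ell-2$. Then $T(\zeta)\in\Gamma([i+2,i+3])$. Some vertex $u_a$ of this piece has $\langle u_a,T(\zeta)\rangle\ge2/5$ and $\langle u_a,\zeta\rangle<1/5$.

In each case $\|\zeta-T(\zeta)\|\ge h$. Only $d<h$ with $i=\ell-1$ remains.

(c) Where $\lambda_{a_i}>0$, only edges incident to $u_{a_i}$ can be within $3h$. These edges determine $\min\{d,3h\}$. If $d<3h$, they also determine $t-i\in[-1,1]$ by (10). Hence $t+\kappa(d)\in[i-3,i+3]$, which proves the claims about $\lambda_{a_i}T$. Where $\sum_a\lambda_a<1$, only $e_0$ can be within $3h$, and the same argument applies. ∎

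*Proof of Theorem 4.* **Step 1: the SQVI.** Choose $c$ with $\mu/L<c<\min\{\gamma,1\}$, and choose $L'$ with $\mu/c<L'<L$. Let $s=\sqrt{1-c^2}$. For $x=(x_1,x_2)\in\mathbb R^m\times\mathbb R^m$ use the orthogonal coordinates

$$\omega=cx_1+sx_2,\qquad\zeta=sx_1-cx_2,$$

so that $x_1=c\omega+s\zeta$ and $x_2=s\omega-c\zeta$. With $\delta=4\epsilon/(sh)$, define

$$X=\{\|x_1\|\le s,\ \|x_2\|\le c\},\qquad K(x)=\{\|y_1\|\le s\}\times\{-c\zeta\},$$

$$F(x)=L'(\omega,-\zeta)+\delta\big(\zeta-T(\zeta),\,0\big).$$

On $X$ we have $\|\zeta\|\le1$, so $K(x)\subseteq X$. Condition (2) holds with constant $c$, and Assumption 1 holds by Brouwer's theorem. The first term of $F$ is $cL'$-strongly monotone and $L'$-Lipschitz. By Lemma 2(a), for small $c_0$ we have $F\in\mathcal F$ and $\delta\le sL$.

The second block of $x-\mathbf P_{K(x)}[x-F(x)/L]$ equals $s\omega$. Therefore $sL\|\omega\|\le\operatorname{res}(x)$.

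For the first block, let $y=s\zeta-(\delta/L)(\zeta-T(\zeta))$. This is a convex combination of $s\zeta$ and $sT(\zeta)$, so $\|y\|\le s$. The first block of $x-F(x)/L$ is $y+(c-L'/L)\omega$, whose projection is thus within $\|\omega\|$ of $y$. Also $\|x_1-s\zeta\|\le\|\omega\|$. Consequently

$$\delta\|\zeta-T(\zeta)\|\le\operatorname{res}(x)+2L\|\omega\|\le3\operatorname{res}(x)/s.$$

By Lemma 2(b), $\operatorname{res}(x)\le\epsilon$ forces $\zeta$ to be within $h$ of the last edge.

**Step 2: the noise.** Take the largest $M$ with $\ell=6(M+1)\le e^{m/1600}$. Divide the indices into fixed ordered blocks $0,\dots,M$ of length six. The path traverses block $0$ first, and then the other blocks in a uniformly random order $\sigma$. A *link* is a pair $(k,k')$ of consecutive blocks. There are $M$ links.

For a link $(k,k')$, let $H_{k,k'}$ be the sum of $\lambda_aT$ over the last three indices of $k$ and the first three of $k'$. For $k\ge1$, let $E_k$ be the sum of $\lambda_aT$ over the last three indices of $k$, for an order in which $k$ comes last. Put $E_0=0$. By Lemma 2(c), these maps depend only on their subscripts. Hence

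$$T=\bar T+\sum_{(k,k')\text{ link of }\sigma}\psi_{k,k'},\qquad\psi_{k,k'}=H_{k,k'}-E_k.$$

Here $\bar T$ is the sum of $\sum_kE_k$, $(1-\sum_a\lambda_a)T$ and $\sum_{i\le3}\lambda_{a_i}T$, so it does not depend on $\sigma$. Since $\sum_a\lambda_a\le1$, we have $\sum_{\text{links}}\|\psi_{k,k'}(\zeta)\|\le2$.

A sample draws each link independently with probability $p\le1/2$. It then replaces $T$ in the definition of $F$ by

$$\bar T+\frac1p\sum_{\text{drawn links}}\psi_{k,k'}.$$

This is unbiased, with variance at most $4\delta^2/p$. For (i), take $p=4\delta^2/\nu^2$.

The noise is bounded by $2\delta/p$. It is a combination of maps $\lambda_aT$, for various orders, with coefficients at most $\delta/p$ in absolute value. Each index $a$ occurs at most twice. By Lemma 2(a), at most four of these maps are nonzero at any point. So the noise is $C_1\delta/p$-Lipschitz for a universal $C_1\ge2$. For (ii), take $p=C_1\delta/\nu$. In both cases $p\le1/2$ for small $c_0$.

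**Step 3: the end is hidden.** Reveal to the method the set of links drawn in each sample. These sets determine the samples. Let $U$ be the number of links never drawn. It is binomial with parameters $M$ and $(1-p)^N$.

The drawn links join the blocks into $U+1$ chains, one of which starts with block $0$. All $U!$ orders of the remaining chains have the same likelihood. So when $U\ge1$, the last block is conditionally uniform among $U$ candidates.

No point is within $h$ of the final edges of two blocks, because the endpoint weights of each such edge would sum to one. The probability of success is therefore at most

$$\mathbb E\frac2{U+1}\le\frac2{(M+1)(1-p)^N}\le\frac{2e^{2pN}}{M+1}.$$

If the method succeeds with probability at least $1/2$, then $N\ge\frac1{2p}\ln\frac{M+1}4=\Omega(n/p)$. The two choices of $p$ give (i) and (ii). ∎

**Remark 3 (Sharpness of the threshold).** If $\gamma<\mu/L$, the map sending $x$ to the solution of the variational inequality on $K(x)$ is a contraction with factor $\gamma L/\mu$ [14]. Stochastic approximation evaluates this map to expected error $e$ with $\mathcal O(1/e^2)$ samples, with constants independent of $n$. Iterating with geometrically decreasing errors uses $\mathcal O(1/\epsilon^2)$ samples in total. So the threshold in Theorem 4 cannot be lowered. For merely monotone operators, Theorem 4 applies to every $\gamma>0$.

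**Remark 4 (Sharpness of the rate).** Suppose only Assumptions 1 and 2 hold, $X$ lies in the unit ball, and $\epsilon\le\min\{L,\nu\}$. With high probability, the median of means [13] estimates $F$ within $\epsilon$ at all points of an $\epsilon/L$-net from $\mathcal O(n\nu^2\epsilon^{-2}\log(3L/\epsilon))$ samples. Any member of $\mathcal F$ that fits these estimates within $\epsilon$ is uniformly within $4\epsilon$ of $F$. Its solutions then have residual at most $4\epsilon$. So Theorem 4(i) is tight up to a logarithm.

## 3 EXAMPLES

**Example 1.** SAA does not attain the bound of Theorem 2. Let $K\equiv X=\{(u,t)\in\mathbb R^m\times\mathbb R:\|u\|\le1,\ |t|\le1\}$ and

$$G((u,t),\xi)=\big(-\xi/\sqrt m,\ \ t+\langle u,\xi\rangle\big),\qquad\xi\sim N(0,\mathbf I).$$

Here $F(u,t)=(0,t)$, $L=B=1$ and $\nu^2=2$. If $\bar\xi$ is the sample mean, the unique SAA solution is $u=\bar\xi/\|\bar\xi\|$ and $t=-\min\{1,\|\bar\xi\|\}$. Its residual is $|t|$, which is of order $\min\{1,\sqrt{m/N}\}$. So SAA needs $\Omega(n/\epsilon^2)$ samples.

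In contrast, Theorem 2 uses $\mathcal O(\epsilon^{-2}\log^2(1/\epsilon))$ samples under this noise. It does so for every 1-Lipschitz operator bounded by one, monotone or not.

**Example 2.** Consider the blood donation game with service levels $Q$ in a box. Give each organization its own quotas $P_{ij}(Q)\ge d_{ij}$, where the collected volume $P_{ij}$ is continuous and concave in the decisions of organization $i$. Suppose each organization can meet its quotas strictly, whatever the others do. Then $K$ is continuous with nonempty convex values. Assumption 1 holds for all $L$-Lipschitz marginal utilities bounded by $B$.

The random costs $(c_{ij}+\xi)Q_{ij}^2$ of [1] satisfy Assumption 3. So does any Gaussian random field with known covariance added to the marginal costs. Theorem 2 therefore applies however strongly the organizations interfere with each other. The numbers of organizations and locations enter only through $\nu$ and $\log B$.

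## 4 CONCLUDING REMARKS

Under Gaussian noise with known covariance, existence of solutions over a convex class is enough to solve an SQVI from nearly $\nu^2/\epsilon^2$ samples in any dimension. Under bounded variance alone, strongly monotone problems admit a dimension-free bound for $\gamma<\mu/L$ and need a factor $n$ more samples for $\gamma>\mu/L$.

We do not know whether the logarithms in Theorems 2 and 3 can be removed. For bounded noise of unknown law, our proof gives a threshold $\epsilon_0$ that is exponentially small in $n$. Above it there is a gap between the lower bound $n\nu/\epsilon$ and the upper bound of Remark 4. Finally, the measure $w$ comes from a fixed point theorem, and it would be useful to identify structured models in which Algorithm 1 can be run efficiently.
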